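# Optimality of the Peaceman-Rachford rate among randomized methods with exact linear solves for high-dimensional nonnegative quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting, active-set and interior-point methods minimize a strongly convex quadratic over the nonnegative orthant by solving linear systems with matrices $Q+S$, where $Q$ is the Hessian. We count these solves in an oracle model. The Hessian is accessible only through exact solves, one right-hand side at a time, and the algorithm may choose any monotone matrix $S$, adaptively and at random. Let $\kappa$ be the condition number and $\omega=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We prove that for every integer $L\ge1$, in dimension $n\ge(\kappa/\varepsilon)^{CL}$ with $C$ an absolute constant, a relative error $\varepsilon\le1/4$ requires more than $\frac{L}{L+1}\ln\frac1{2\varepsilon}/\ln\frac1\omega-2$ solves in the worst case. Thus the factor $\omega$ of the Peaceman-Rachford splitting method is the best dimension-free convergence factor per solve. It also follows that $n^{\Omega(1)}$ solves are needed for constant accuracy when $\kappa$ may be as large as $n$. Finally, the lower bound is applied to the basis pursuit denoising model with a square matrix.

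*Keywords:* Peaceman-Rachford splitting method, oracle complexity, randomized algorithms, linear solves, compressive sensing.

*2020 MSC:* 90C25, 90C20, 90C60, 68Q17.

## 1. Introduction

This paper concerns the convex quadratic program

$$\min\{\tfrac12x^\top Qx-b^\top x \mid x\in\mathcal R^n_+\},\tag{1.1}$$

where $Q$ is symmetric and is scaled so that $\kappa^{-1/2}I\preceq Q\preceq\kappa^{1/2}I$, with $\kappa>1$. We denote its solution by $x^*$ and put $\omega=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Applied to the quadratic and the constraint, the Peaceman-Rachford splitting method (PRSM) [9] with unit penalty reads

$$\begin{cases}x_1^{k+1}=(Q+I)^{-1}(|\zeta^k|+b),\\ \zeta^{k+1}=2x_1^{k+1}-|\zeta^k|,\\ x_2^{k+1}=(\zeta^{k+1})_+.\end{cases}\tag{1.2}$$

It converges with factor $\omega$, and this factor is tight for the method [7]. Each iteration solves a linear system. To avoid that cost in compressive sensing, Sun, Sun and Zhou [15] added a proximal term to the strictly contractive PRSM of He et al. [8]. Their inverse-free scheme has cheaper iterations, but in their experiments it needs more of them. Newton-type methods go the other way and solve a system with a new matrix at every step. This raises the question of how much linear solves can help when they are used in the best possible way.

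**Definition 1.1.** In a *solve*, an algorithm chooses a subspace $\mathcal X\subset\mathcal R^n$, vectors $x_0,c$, and a matrix $S$ with $S+S^\top\succeq0$. It receives the exact pair $(x,Qx)$ determined by

$$x\in x_0+\mathcal X,\qquad (Q+S)x-c\in\mathcal X^\perp.\tag{1.3}$$

The algorithm knows $n,\kappa,b$ and has no other access to $Q$. It may use randomness, and all other (measurable) computations are free. Let $N(n,\kappa,\varepsilon)$ be the least number of solves with which some algorithm, on every instance, returns $\hat x$ satisfying $\|\hat x-x^*\|\le\varepsilon\|x^*\|$ with probability at least $1/2$.

The choice $\mathcal X=\{0\}$ gives a matrix-vector product. The choice $\mathcal X=\mathcal R^n$ gives splitting steps with arbitrary penalty matrices, and the Newton steps of interior-point methods. Coordinate subspaces give active-set and semismooth Newton steps.

We prove that there is an absolute constant $C$ such that, for $0<\varepsilon\le1/4$, every integer $L\ge1$ and $n\ge(\kappa/\varepsilon)^{CL}$,

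$$\frac{L}{L+1}\cdot\frac{\ln(1/(2\varepsilon))}{\ln(1/\omega)}-2<N(n,\kappa,\varepsilon)\le\left\lceil\frac{\ln(\sqrt\kappa/\varepsilon)}{\ln(1/\omega)}\right\rceil.\tag{1.4}$$

The upper bound is the known one for (1.2), and the lower bound is our result. It shows that no choice of matrices improves the dimension-free factor that PRSM attains with one fixed matrix. Since the dimension is polynomial, it also gives $N(n,n,1/4)\ge n^c$ for an absolute $c>0$ and all large $n$. Hence no randomized interior-point or active-set method in this model works with polylogarithmically many solves.

For matrix-vector products, the order $\sqrt\kappa\ln(1/\varepsilon)$ is necessary even without constraints. See [10] for deterministic algorithms and [4, 6, 13] for randomized ones. Those instances are settled by a single solve. Woodworth and Srebro [18] give randomized lower bounds for proximal oracles with a scalar parameter, but their oracles do not allow an arbitrary $S$. Interior-point methods use $O(\sqrt n)$ solves up to logarithmic factors [11], which Vladu [17] reduced to $O(n^{1/3})$ when $Q$ is an M-matrix. The lower bounds in [1, 16] concern specified families of interior-point methods.

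Our instance contains a chain of sparse vectors, each obtained linearly from the absolute value of the previous one. A linear solve cannot take an absolute value, so it advances about one link. The chain is hidden in a random subspace to protect it from random probes. Chains go back to [10], and the use of truncated likelihood ratios for planted vectors follows [14]. Two further steps are needed here. First, we compute the likelihood of exact, adaptive solves up to a controlled factor. Second, the resulting estimate loses a polynomial factor per solve, and we show that the accumulated loss can be removed by giving up one more link.

Section 2 reformulates the problem and constructs the instances. Section 3 proves (1.4). Section 4 treats compressive sensing, and Section 5 concludes.

We close with some notation. The maps $|x|$, $x_+$ and $x_-=(-x)_+$ act entrywise, $e$ is the all-ones vector, and $e_i$ is a coordinate vector. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The orthogonal projection onto $V$ is $P_V$. Random subspaces have half the dimension of their ambient space. Their densities are taken with respect to the uniform law.

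## 2. Reformulation and Hard Instances

In this section, we rewrite (1.1) as a fixed-point equation, translate solves into queries about a subspace, and construct the instances.

Put $\zeta^*=x^*-(Qx^*-b)$. Complementarity gives $x^*=\zeta^*_+$ and $|\zeta^*|+b=(I+Q)x^*$. Hence $\zeta^*$ solves the familiar modulus equation (see [2])

$$\zeta=b+(I-Q)(I+Q)^{-1}(|\zeta|+b).\tag{2.1}$$

The right side is an $\omega$-contraction, and (1.2) iterates it. Since $b-\zeta^*=(Q-I)x^*$, the start $\zeta^0=b$ gives $\|x_2^k-x^*\|\le\sqrt\kappa\,\omega^k\|x^*\|$. This is the upper bound in (1.4).

For a subspace $V$, let

$$Q=\kappa^{-1/2}P_V+\kappa^{1/2}P_{V^\perp},\qquad W=2P_V-I.\tag{2.2}$$

Then $(I-Q)(I+Q)^{-1}=\omega W$. A *query* is a pair $(K,r)$ with $\|K\|<1$. Its *answer* is the pair $p=P_Vv$, $q=v-p$, where

$$v=r+KWv,\qquad\text{that is,}\qquad p+q=r+K(p-q).\tag{2.3}$$

Every solve can be simulated by a query with $\|K\|\le\omega$. Indeed, the pairs $(x,x')$ with $x\in x_0+\mathcal X$ and $x'+Sx-c\in\mathcal X^\perp$ form an $n$-dimensional affine space. Its directions satisfy $x^\top x'\le0$, that is, $\|x+x'\|\le\|x-x'\|$. It is therefore a graph $x+x'=r+K_0(x-x')$ with $\|K_0\|\le1$. Setting $x'=Qx$ and $v=x+x'$ gives (2.3) with $K=\omega K_0$.

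Suppose that subspaces $U^+\subset V$ and $U^-\subset V^\perp$ are known. Put $U=U^+\oplus U^-$ and $E=U^\perp$. Then $W$ is known on $U$ and preserves $E$. Eliminating $P_Uv$ from (2.3) gives an equivalent query $(K',r')$ in $E$. For each $w\in E$, there is $u\in U$ with $u+K'w=K(Wu+w)$. Taking norms shows that $\|K'\|\le\|K\|$. We rescale $r'$ to a unit vector, or replace it by an arbitrary unit vector if it is zero.

We always normalize queries in this way. After $t$ queries, $\tau_t$ denotes the transcript, $U_t^+$ and $U_t^-$ are the spans of the vectors $p$ and $q$, and

$$U_t=U_t^+\oplus U_t^-,\qquad E_t=U_t^\perp,\qquad V_t=V\cap E_t.$$

The next query has $K:E_t\to E_t$ and a unit vector $r\in E_t$.

Fix an integer $M\ge M_0$ and an even $n$ with $M^{C_0}\le n\le e^{M^2}$. The letters $C,c$ now denote positive absolute constants, which may change from line to line. They do not depend on $C_0$ and $M_0$, which are chosen sufficiently large at the end, in that order. We write $a\prec a'$ if $|a|\le M^Ca'$, and $O_\prec(a')$ for an object of norm $\prec a'$. Thus every fixed power of $M$ that occurs below is negligible compared with $n^{1/100}$.

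**Algorithm 2.1.** Generation of an instance

**Step 0.** Set $\vartheta=M^{-10}$, $\eta=4\ln M$ and $b=h_0=e_1$.

**Step 1.** Draw vectors $\sigma_1,\dots,\sigma_M$ with independent entries, equal to $1$ and $-1$ with probability $\vartheta/2$ each and to $0$ otherwise. Put

$$z_j=\frac{\sigma_j}{\sqrt{n\vartheta}},\qquad h_j=\frac{|\sigma_j|-\vartheta e}{\sqrt{n\vartheta(1-\vartheta)}},\qquad T_j=\exp\big(\eta(h_{j-1}z_j^\top+z_jh_{j-1}^\top)\big).$$

**Step 2.** Draw an independent uniform subspace $Z$. Put $T=T_1\cdots T_M$ and $V=TZ$, and define $Q$ by (2.2).

We call $(h_{j-1},z_j)$ the $j$-th *link*. The links after the $j$-th form the matrix

$$F_j=(h_j,z_{j+1},h_{j+1},z_{j+2},\dots,h_{M-1},z_M).$$

Let $J$ be the permutation matrix, of the appropriate size, that swaps the two positions in each link.

After the column $h_0$ is deleted, the rows of $F_0$ are independent and centered, with covariance $I/n$ and entries bounded by $(n\vartheta)^{-1/2}$. By Hoeffding's inequality, the event

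$$\Omega=\{\|F_0^\top F_0-I\|\le2M^{12}n^{-1/2}\}$$

has probability at least $1-e^{-M}$.

**Lemma 2.1.** *Let $F$ consist of consecutive links, let $R$ be the product of their factors $T_j$, and put $\hat F=F(F^\top F)^{-1/2}$. On $\Omega$,*

$$R=I+\hat F\big(e^{\eta J}-I+O_\prec(n^{-1/2})\big)\hat F^\top,\tag{2.4}$$

$$(RR^\top)^{\pm1}=I+F\big(e^{\pm2\eta J}-I+O_\prec(n^{-1/2})\big)F^\top.\tag{2.5}$$

*Moreover, $\|R^{\pm1}\|\le2M^4$, and $R^{\pm1}$ and their transposes move every other column of $F_0$ by $O_\prec(n^{-1/2})$.*

*Proof.* The map $R$ preserves the range of $F$ and is the identity on its orthogonal complement. Replacing $F$ by $\hat F$ changes each factor by $O_\prec(n^{-1/2})$. The new factors have product $I+\hat F(e^{\eta J}-I)\hat F^\top$, and all their partial products have norm at most $M^4$. On expanding the product, the total change is at most $M^4((1+M^Cn^{-1/2})^M-1)\prec n^{-1/2}$. This proves (2.4). The other assertions follow from (2.4) and the definition of $\Omega$. □

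**Lemma 2.2.** *Suppose that $M\ge\kappa$. With probability at least $1-1/(2M)$, the event $\Omega$ holds and*

$$\Big\|x^*-e_1-\sum_{j=1}^{M-1}\omega^j(z_j+h_j)\Big\|\le C\sqrt\kappa\,M^{-2}.\tag{2.6}$$

*Proof.* Work on $\Omega$ and take $F=F_0$. By concentration on the sphere, $\hat F^\top P_Z\hat F=I/2+O_\prec(n^{-1/2})$ except with probability $e^{-M}$. Let $u=\hat Fa$ be a unit vector with $Ja=a$. Then (2.4) gives $TP_Zu=M^4u/2+O(1)$, so $u$ is within $O(M^{-4})$ of $V$. Likewise, if $Ja=-a$, then $u$ is within $O(M^{-4})$ of $V^\perp=T^{-\top}Z^\perp$. Consequently,

$$Wh_{j-1}=z_j+O(M^{-4}),\qquad 1\le j\le M.$$

Put $\zeta^\circ=e_1+2\sum_{j=1}^{M-1}\omega^jz_j$. The part of $z_j$ lying on the supports of the other $z_i$ has expected squared norm at most $M\vartheta$. By Markov's inequality, the norms of these parts sum to at most $M^{-2}$, except with probability $M^{-3/2}$. Also $|z_j|=h_j+O(\sqrt\vartheta)$, and the first entry of $z_j$ is $\prec n^{-1/2}$. Hence

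$$|\zeta^\circ|+b=2\sum_{j=0}^{M-1}\omega^jh_j+O(M^{-2}).$$

Since $\omega^M\le e^{-2M/\sqrt\kappa}\le M^{-2}$, the vector $\zeta^\circ$ satisfies (2.1) up to $O(M^{-2})$. The contraction property and $1/(1-\omega)\le\sqrt\kappa$ give $\|\zeta^*-\zeta^\circ\|\le C\sqrt\kappa M^{-2}$. Now use $x^*=(\zeta^*+|\zeta^*|)/2$. □

## 3. The Lower Bound

In this section, we first determine what exact answers reveal about a random subspace. Then we bound the progress of an algorithm along the chain. In the lemmas, the algorithm is deterministic and makes at most $M$ queries, each with $\|K\|\le1-\gamma$, where $\gamma=M^{-9}$.

Call a random subspace *$H$-stable* if it has a density $f$ such that

$$f(V)\le H^{\operatorname{rank}(P_V-P_{\tilde V})}f(\tilde V)\qquad\text{for all }V,\tilde V.$$

Call it *stable* if this holds with $H=(3/\gamma)^M$. A uniform subspace is $1$-stable.

**Lemma 3.1.** *Let $V$ be $H$-stable in a space of dimension $d\ge n/2$.*

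*(i) Almost surely all answers have $p\ne0$ and $q\ne0$. Conditionally on $\tau_t$, the subspace $V_t$ is $H(3/\gamma)^t$-stable in $E_t$.*

*(ii) A fixed unit vector has distance at least $1/2$ from both $V$ and $V^\perp$, except with probability $2H^2e^{-cd}$.*

*Proof.* For (i), it suffices by induction to treat one query. If $q=0$, then $(I-K)^{-1}r\in V$. If $p=0$, then $(I+K)^{-1}r\in V^\perp$. Both events are null.

The answer is equivalent to the vector $w=Wv$, which lies on the hypersurface $\{w:\|w\|=\|r+Kw\|\}$. This hypersurface is smooth, because its normal $w-K^\top v$ does not vanish. The fiber of the map $W\mapsto w$ consists of the subspaces that contain $p$ and are orthogonal to $q$. The orthogonal maps fixing $p$ and $q$ act transitively on it.

Differentiating $w=W(r+Kw)$ gives

$$\dot w=(I-WK)^{-1}\dot Wv.$$

Tangent vectors have the form $\dot W=B+B^\top$ with $B:V\to V^\perp$. The map $\dot W\mapsto\dot Wv=Bp+B^\top q$ has range $w^\perp$, and its Jacobian is constant on the fiber by transitivity. On $w^\perp$, the map $(I-WK)^{-1}$ multiplies volume by

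$$\frac{\|(I-WK)^\top w\|}{\|w\|\det(I-WK)}=\frac{\|w-K^\top v\|}{\|w\|\det(I-WK)}.$$

Only the determinant varies along the fiber. By the coarea formula, the conditional density on the fiber is proportional to $f(V)\det(I-WK)$. Finally,

$$\frac{\det(I-\tilde WK)}{\det(I-WK)}=\det\big(I+(I-WK)^{-1}(W-\tilde W)K\big)\le(3/\gamma)^{\operatorname{rank}(W-\tilde W)}.$$

For (ii), any two unit vectors are exchanged by a Householder reflection, which changes $f$ by a factor of at most $H^2$. At this cost we may replace the fixed vector by an independent uniform one. Concentration on the sphere finishes the proof. □

We write $a\asymp a'$ when each side is at most $\exp(M^C)$ times the other.

**Lemma 3.2.** *Let $V$ be stable in a space of dimension $d\ge n/2$. Let $T$ be a fixed invertible map with $\operatorname{rank}(T-I)\le2M$ and $\|T^{\pm1}\|\prec1$. Put $\Sigma=TT^\top$ and $\Lambda=\Sigma^{-1}$. For a transcript $\tau_t$, index blocks relative to $U_t^+,U_t^-,E_t$ by $+,-,E$, and define*

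$$\ell=(\det\Lambda_{++}\det\Sigma_{--})^{-d/4},\qquad \Lambda'=\Lambda_{EE}-\Lambda_{E+}\Lambda_{++}^{-1}\Lambda_{+E},\qquad T'=(\Lambda')^{-1/2}.$$

*Then, for every measurable $\varphi\ge0$,*

$$\mathbb E\,\varphi\big(\tau_t(TV),(TV)_t\big)\asymp\mathbb E\big[\ell\,\varphi\big(\tau_t(V),T'V_t\big)\big],\tag{3.1}$$

*where $\ell$ and $T'$ are computed from $\tau_t(V)$.*

*Proof.* We use the matrix angular Gaussian formula [5]: the image under $T$ of a uniform subspace has density

$$\pi_\Lambda(V)=\big[(\det\Lambda)^{1/4}\det(O^\top\Lambda O)^{-1/2}\big]^d,$$

where the columns of $O$ are an orthonormal basis of $V$. Thus $TV$ has density $f(T^{-1}V)\pi_\Lambda(V)$. A map that differs from $I$ by rank $k$ changes the projection onto a subspace by rank at most $2k$. By stability, the left side of (3.1) is therefore $\asymp\mathbb E[\pi_\Lambda(V)\varphi(\tau_t,V_t)]$.

Let $O'$ be an orthonormal basis of $V_t$. The Schur complement and complementary minor identities give

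$$\det(O^\top\Lambda O)=\det\Lambda_{++}\det(O'^\top\Lambda'O'),\qquad \det\Lambda=\frac{\det\Lambda_{++}\det\Lambda'}{\det\Sigma_{--}}.$$

Since $\dim E_t=d-2t$, it follows that

$$\pi_\Lambda(V)=\ell\,\pi_{\Lambda'}(V_t)\,(\det\Lambda')^{t/2}\det(O'^\top\Lambda'O')^{-t}.$$

The range of $\Lambda'-I$ lies in $P_{E_t}\operatorname{range}(\Lambda-I)$, so its rank is at most $4M$. Also $\|(\Lambda')^{\pm1}\|\prec1$. Hence the last two factors are $\asymp1$.

Let $f_\tau$ be the conditional density of $V_t$ given $\tau_t=\tau$. By the angular Gaussian formula in $E_t$ and Lemma 3.1(i),

$$\int\varphi(\tau,Y)\pi_{\Lambda'}(Y)f_\tau(Y)\,dY=\int\varphi(\tau,T'Y)f_\tau(T'Y)\,dY\asymp\int\varphi(\tau,T'Y)f_\tau(Y)\,dY.$$

Multiplying by $\ell$ and averaging over $\tau$ proves (3.1). □

For the $s$-th query $(K_s,r_s)$, let $u_s^+$ and $u_s^-$ be the unit multiples of $p$ and $q$ with $r_s^\top u_s^\pm\ge0$. Define

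$$g_s=\frac{u_s^+-u_s^-}{\sqrt2},\qquad g_s'=\frac{u_s^++u_s^-}{\sqrt2},\qquad G=(g_1,\dots,g_t),\qquad G'=(g_1',\dots,g_t').$$

The columns of $(G,G')$ form an orthonormal basis of $U_t$. The next lemma shows that $g_s$ behaves like fresh noise. It plays the role of the corrected residual in vector approximate message passing [12]. From now on, $\delta=n^{-2/5}$.

**Lemma 3.3.** *Let $V$ be uniform in $\mathcal R^n$. There is an event $\mathcal D$, determined by $\tau_t$ and of probability at least $1-\exp(-n^{1/6})$, on which all entries of $G$ are $\prec\delta$. Moreover, for every fixed $h$ with $\|h\|\le1+\delta$,*

$$\mathbb E\big[\exp(\tfrac n2\|G^\top h\|^2);\ \mathcal D,\ \|P_{U_t}h\|\le\delta\big]\le\exp(M^C).\tag{3.2}$$

*Proof.* Condition on $\tau_{s-1}$, put $E=E_{s-1}$ and $d=\dim E$, and omit the index $s$. From (2.3), $r^\top v\ge\gamma\|v\|^2$ and $\|v\|\ge1/2$. Hence

$$a:=r^\top g'\ge\frac{r^\top v}{\sqrt2\|v\|}\ge\frac\gamma3.$$

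Let $X$ be a fixed symmetric map on $E$ with rank at most two and $\|X\|\le n^{-1/3}$. Apply Lemma 3.2 to this single query, with $T=e^{X/2}$ and $\varphi=1$. It gives

$$\mathbb E\big[\big((u^{+\top}e^{-X}u^+)(u^{-\top}e^{X}u^-)\big)^{-d/4}\big]\le\exp(M^C).$$

Using $\ln x\le x-1$ and expanding $e^{\pm X}$ to second order, we obtain

$$\mathbb E\exp\Big(d\big[\tfrac12g^\top Xg'-\tfrac18\|Xg\|^2-\tfrac18\|Xg'\|^2\big]\Big)\le\exp(M^C).\tag{3.3}$$

Take $X=\pm\delta X_0$ with $\|X_0\|\le1$. Markov's inequality gives

$$\mathbb P(|g^\top X_0g'|>\delta)\le\exp(M^C-d\delta^2/4).$$

The choice $X_0=rr^\top$ yields $r^\top g\prec\delta$. The choices $X_0=(\bar e_ir^\top+r\bar e_i^\top)/2$, with $\bar e_i=P_Ee_i$, then yield $e_i^\top g\prec\delta$. Let $\mathcal D$ be the event that these bounds hold for all $i$ and $s$. A union bound gives its probability.

For (3.2), let $\mathcal A_s$ be the event that the above bound on $r^\top g$ holds and $|h^\top g|,|h^\top g'|\le\delta$. Take

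$$X=\beta(\bar hr^\top+r\bar h^\top),\qquad \bar h=P_Eh,\qquad \beta\in n^{-1/2}\mathbb Z,\quad|\beta|\le7\delta/\gamma.$$

On $\mathcal A_s$, the bracket in (3.3) is at least

$$\tfrac12\beta a\,h^\top g-\tfrac18\beta^2a^2-M^C\delta^3=\tfrac12(h^\top g)^2-\tfrac18(\beta a-2h^\top g)^2-M^C\delta^3.$$

There are at most $n$ values of $\beta$, and one of them has $|\beta a-2h^\top g|\le n^{-1/2}$. Sum (3.3) over $\beta$. Since $n\delta^3=n^{-1/5}$, $n-d\le2M$ and $\ln n\le M^2$, we get

$$\mathbb E\big[\exp(\tfrac n2(h^\top g_s)^2)\mathbf 1_{\mathcal A_s}\mid\tau_{s-1}\big]\le\exp(M^C).$$

Iterating over $s\le t\le M$ proves (3.2). □

**Lemma 3.4.** *Let $\Phi$ be a random matrix with $n$ rows and at most $2M$ columns. Suppose that its rows are independent and centered, with covariance $I/n$ and norm $\prec n^{-1/2}$. Let $G,G'$ be fixed $n\times t$ matrices, $t\le M$, such that $(G,G')$ has orthonormal columns and the entries of $G$ are $\prec\delta$. Then, for all $u\ge0$,*

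$$\mathbb E\big[\exp(\tfrac n2\|\Phi^\top G\|_F^2);\ \|\Phi^\top G\|_F\le\delta,\ \sqrt n\|\Phi^\top G'\|_F\ge u\big]\le\exp(M^C-u^2/M^C).$$

*Proof.* Round the entries of $\Phi^\top G$ to $n^{-1/2}\mathbb Z$, and call the result $\alpha$. On the event in question, $\|\alpha\|_F\le2\delta$, there are at most $\exp(M^C)$ possible values of $\alpha$, and

$$\tfrac n2\|\Phi^\top G\|_F^2\le n\langle\alpha,\Phi^\top G\rangle-\tfrac n2\|\alpha\|_F^2+M^2.$$

Fix $\alpha$. Let $\phi_i$ and $G_i$ be the rows of $\Phi$ and $G$, written as columns, and put $a_i=n\alpha G_i$. Then

$$n\langle\alpha,\Phi^\top G\rangle=\sum_ia_i^\top\phi_i,\qquad \|a_i\|\prec n^{1/5},\qquad \frac1n\sum_i\|a_i\|^2=n\|\alpha\|_F^2\le4n^{1/5}.$$

In particular, $a_i^\top\phi_i\prec n^{-3/10}$. Taylor expansion gives

$$\ln\mathbb Ee^{a_i^\top\phi_i}=\frac{\|a_i\|^2}{2n}\big(1+O_\prec(n^{-3/10})\big),\qquad \frac{\mathbb E[\phi_ie^{a_i^\top\phi_i}]}{\mathbb Ee^{a_i^\top\phi_i}}=\frac{a_i}n+O_\prec\Big(n^{-3/10}\frac{\|a_i\|}n\Big).$$

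By the first identity, $\exp(n\langle\alpha,\Phi^\top G\rangle-\frac n2\|\alpha\|_F^2)$ has expectation at most $2$. Tilt the law of $\Phi$ by this weight. By the second identity, the tilted mean of $\Phi$ is $G\alpha^\top+O_\prec(n^{-7/10})$. Since $G^\top G'=0$, the tilted mean of $\Phi^\top G'$ is $O_\prec(n^{-7/10})$.

The tilted rows remain independent and bounded. Hoeffding's inequality therefore bounds the tilted probability of $\sqrt n\|\Phi^\top G'\|_F\ge u$ by $\exp(M^C-u^2/M^C)$. Summing over $\alpha$ completes the proof. □

We now return to the instance of Algorithm 2.1. The quantity

$$D_{t,j}=\sqrt n\,\|P_{U_t}F_j\|_F$$

measures what the first $t$ answers have found of the links after the $j$-th.

**Lemma 3.5.** *There is an absolute constant $C_*$ with the following property. Suppose that all queries have $\|K\|\le1-M^{-1/2}$, and let $t<M$, $j\le M-2$ and $1\le\Delta\le n^{1/20}$. Then*

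$$\mathbb P\big(\Omega,\ D_{t,j}\le\Delta,\ D_{t+1,j+1}>M^{C_*}\Delta\big)\le e^{-M},\tag{3.4}$$

$$\mathbb P\big(\Omega,\ D_{t,j}\le n^{1/20},\ D_{t,j+1}>M^{C_*}\big)\le e^{-M}.\tag{3.5}$$

*Proof.* **Reduction to $j=0$.** Condition on $\sigma_1,\dots,\sigma_j$, taking values compatible with $\Omega$. This fixes $h_j$ and $R=T_1\cdots T_j$. The map $(p,q)\mapsto(R^{-1}p,R^\top q)$ takes $V\times V^\perp$ to $\tilde V\times\tilde V^\perp$, where $\tilde V=T_{j+1}\cdots T_MZ$.

Extend each normalized query by zero to $\mathcal R^n$. The directions of the affine space (2.3) satisfy

$$-4p^\top q\ge M^{-1/2}(\|p\|^2+\|q\|^2).$$

The above map preserves $p^\top q$, and $\|R^{\pm1}\|\le2M^4$. So the image directions satisfy $\|p+q\|^2\le(1-M^{-17/2}/8)\|p-q\|^2$. The image is thus a query about $\tilde V$ with $\|K\|\le1-\gamma$.

We obtain an algorithm for $\tilde V$ whose known subspaces are $R^{-1}U_t^+$ and $R^\top U_t^-$. By Lemma 2.1, on $\Omega$ this changes each $1+D_{t,i}$ with $i\ge j$ by at most a factor $M^C$ in either direction.

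After relabeling, it suffices to treat $j=0$ in the following setting. The chain has at most $M$ links, $h_0$ is a fixed vector of norm $1+O_\prec(n^{-1/2})$, the queries have $\|K\|\le1-\gamma$, and the assumed bounds on $D_{t,0}$ are $\prec n^{1/20}$. Write $F=F_0=(h_0,\Phi)$, and let $T$ be the product of the remaining factors. We apply Lemma 3.2 to the uniform subspace $Z$, for each value of $F$ in $\Omega$. On the right side of (3.1), the pair $(\tau_t,Z_t)$ is independent of $F$. We call this the *reference law*.

**The likelihood.** Suppose that $\Omega$ holds and $D_{t,0}\prec n^{1/20}$, so that $\|P_{U_t}F\|_F\le\delta$. Put $a_s^\pm=F^\top u_s^\pm$. Expanding the two determinants in $\ell$ by (2.5) gives

$$\ln\ell=-\frac n4\sum_{s\le t}\Big(\|e^{-\eta J}a_s^+\|^2+\|e^{\eta J}a_s^-\|^2-\|a_s^+\|^2-\|a_s^-\|^2\Big)+O_\prec(n\delta^3).$$

Each summand equals $\|e^{-\eta J}a_s^+-e^{\eta J}a_s^-\|^2-\|a_s^+-a_s^-\|^2$, because the cross terms cancel. Therefore

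$$\ln\ell\le1+\frac n2\|F^\top G\|_F^2-\frac n2\|\Xi\|_F^2,\qquad \Xi=(\cosh\eta)F^\top G-(\sinh\eta)JF^\top G'.\tag{3.6}$$

In particular, $\ln\ell\le1+D_{t,0}^2/2$.

**Proof of (3.4).** Let $(K,r)$ be the next query, and put $E=E_t$. Work under the reference law, on $\Omega\cap\{D_{t,0}\le\Delta\}$. Let $(p^*,q^*)$ be the answer for the subspace $T'Z_t$. By (3.1) and (3.6), it suffices to show that

$$\frac{\|F_1^\top p^*\|}{\|p^*\|}+\frac{\|F_1^\top q^*\|}{\|q^*\|}\prec\frac\Delta{\sqrt n}\tag{3.7}$$

outside an event of probability $\exp(-M^{C'}\Delta^2)$, for a sufficiently large absolute $C'$. Below, $\approx$ means equality up to $O_\prec(\Delta/\sqrt n)$.

Let $\Psi$ be the orthonormal polar factor of $P_EF$. Then $\Psi\approx F$, and (2.4) gives $T\approx\tilde T:=\exp(\eta\Psi J\Psi^\top)$. The map $\tilde T$ preserves $E$ and is the identity on $U_t$. Hence $\Lambda'\approx\tilde T^{-2}|_E$. The inverse square root has Lipschitz constant $\prec1$ on these matrices, so $T'\approx\tilde T|_E$. Write $\tilde T=\tilde T_2\tilde T_1$, where $\tilde T_1$ comes from the first link and $\tilde T_2$ from the others.

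Let $(p,q)$ be the answer for the subspace $\tilde T_1Z_t$. Then $p=\tilde T_1p_0$ and $q=\tilde T_1^{-1}q_0$, with $p_0\in Z_t$ and $q_0\in E\cap Z_t^\perp$. The differences $a=p-p_0$ and $a'=q-q_0$ are combinations of the first two columns of $\Psi$, with coefficients $\prec1$. If $W_0$ is the reflection of $E$ in $Z_t$, then (2.3) gives

$$p_0+q_0=(I-KW_0)^{-1}\big(r-(a+a')+K(a-a')\big).$$

Up to $\approx$, the vectors $p$ and $q$ are thus combinations, with coefficients $\prec1$, of a bounded number of vectors $Br$, $Bh_0$ and $Bz_1$. Here the matrices $B$ depend only on $(\tau_t,Z_t)$, and $\|B\|\prec1$.

Let $f$ be a column of $F_1$. By Hoeffding's inequality, $f^\top Br$, $f^\top Bh_0$ and $f^\top Bz_1$ are all $\approx0$, outside an event of the required probability. For $f^\top Bz_1$ with $f\ne h_1$, we condition on $\sigma_1$. For $h_1^\top Bz_1$, we condition on $|\sigma_1|$, which fixes $h_1$ and leaves the signs of $z_1$ independent and symmetric.

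It follows that $F_1^\top p\approx0$ and $F_1^\top q\approx0$. Consequently,

$$p\approx\tilde T_2p\approx T'p_0\in T'Z_t,\qquad q\approx\tilde T_2^{-1}q\approx(T')^{-1}q_0\in(T'Z_t)^\perp.$$

So $p+q$ satisfies the query equation for $T'Z_t$ up to $\approx$. The inverse matrix of that equation has norm at most $1/\gamma$. Hence $p^*\approx p$ and $q^*\approx q$, which bounds the numerators in (3.7).

For the denominators, put $v^*=p^*+q^*$ and note that

$$(I-K)^{-1}r=v^*+2(I-K)^{-1}Kq^*,\qquad (I+K)^{-1}r=v^*-2(I+K)^{-1}Kp^*.$$

The first vector is within $3\|q^*\|/\gamma$ of $T'Z_t$. The second is within $3\|p^*\|/\gamma$ of its orthogonal complement. Both have norm at least $1/2$. Given $(\tau_t,F)$, the subspace $Z_t$ is stable. Apply Lemma 3.1(ii) to the directions of $(T')^{-1}(I-K)^{-1}r$ and $T'(I+K)^{-1}r$. This gives $\|p^*\|,\|q^*\|\ge M^{-C}$, except with probability $\exp(M^C-cn)$. Thus (3.7) holds, and (3.4) follows.

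**Proof of (3.5).** We bound the probability of $\Omega\cap\{D_{t,0}\prec n^{1/20},\ D_{t,1}>3u\}$ by (3.1). On this event, $\ln\ell\prec n^{1/10}$. By Lemma 3.3, the transcripts outside $\mathcal D$ contribute at most $\exp(M^Cn^{1/10}-n^{1/6})$.

The columns of $F_1$ are columns of $\Phi$, and $J$ permutes them among themselves. The definition of $\Xi$ therefore gives

$$\|F_1^\top G\|_F\le\|\Phi^\top G'\|_F+\|\Xi\|_F.$$

So $D_{t,1}>3u$ implies that $\sqrt n\|\Phi^\top G'\|_F>u$ or $\sqrt n\|\Xi\|_F>u$.

In (3.6), write $\|F^\top G\|_F^2=\|G^\top h_0\|^2+\|\Phi^\top G\|_F^2$. Fix a transcript in $\mathcal D$ with $\|P_{U_t}h_0\|\le\delta$, and average over $\Phi$. In the first case, use Lemma 3.4. In the second case, use Lemma 3.4 with threshold zero, together with the factor $e^{-u^2/2}$ from (3.6). The average of $\ell$ over the event is at most

$$\exp\big(M^C-u^2/M^C+\tfrac n2\|G^\top h_0\|^2\big).$$

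Averaging over transcripts by (3.2) leaves $\exp(M^C-u^2/M^C)$. Taking $u$ to be a sufficiently large fixed power of $M$ proves (3.5). □

We can now establish the lower bound.

**Theorem 3.6.** *There is an absolute constant $C$ such that the following holds. Let $\kappa>1$ and $0<\varepsilon\le1/4$, let $L\ge1$ be an integer, and let $n\ge(\kappa/\varepsilon)^{CL}$. There is a random $n\times n$ matrix $Q$ with eigenvalues $\kappa^{\pm1/2}$ such that, for $b=e_1$, every randomized algorithm making $N$ solves with*

$$\Big(1+\frac1L\Big)(N+2)\le\frac{\ln(1/(2\varepsilon))}{\ln(1/\omega)}\tag{3.8}$$

*returns $\hat x$ with $\|\hat x-x^*\|>\varepsilon\|x^*\|$ with probability at least $1-\varepsilon/\kappa$. In particular, (1.4) holds.*

*Proof.* Put $M=\max\{M_0,\lceil\kappa/\varepsilon\rceil\}$ and $k=N+1+\lfloor(N+1)/L\rfloor$. By (3.8),

$$\omega^{k+1}\ge2\varepsilon,\qquad k+1\le\tfrac12\sqrt\kappa\ln(1/\varepsilon)\le M/2.$$

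Replacing $L$ by $\min\{L,M\}$ does not change $k$, so we assume $L\le M$.

Take $C_0\ge40C_*$ and use Algorithm 2.1 in dimension $2M^{C_0L}$. This dimension is at most $e^{M^2}$ and at most $(\kappa/\varepsilon)^{CL}$. For larger $n$, append coordinates on which $Q=\sqrt\kappa I$ and $b=0$. They form a known subspace of $V^\perp$, which is eliminated as in Section 2, and $x^*$ vanishes on them. We may thus assume that $n=2M^{C_0L}$.

The law of $Q$ does not depend on the algorithm, so we may fix the algorithm's random seed. Its solves are queries with $\|K\|\le\omega\le1-M^{-1/2}$. Append the query $(0,\hat x)$, so that $\hat x\in U_{N+1}$.

Start from $D_{0,0}=0\le M^{C_*}$. Apply (3.4) at each query, and apply (3.5) after every $L$-th query. The running bound never exceeds $M^{C_*(L+1)}\le n^{1/20}$. Together with Lemma 2.2, this shows that, with probability at least $1-1/M\ge1-\varepsilon/\kappa$, we have $\Omega$, (2.6) and

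$$D_{N+1,k}\le n^{1/20}.\tag{3.9}$$

Put $\Gamma=\sqrt{2/(1-\omega^2)}$, and let $a$ be the unit vector along $\sum_{j=k+1}^{M-1}\omega^j(z_j+h_j)$. The columns of $F_0$ are nearly orthonormal, $\sqrt\kappa M^{-2}\le\varepsilon/M$, and $\omega^M\le M^{-2}$. Hence (2.6) gives

$$\|x^*\|\le(1+C/M)\Gamma,\qquad a^\top x^*\ge(\omega^{k+1}-C\varepsilon/M)\Gamma\ge(2-C/M)\varepsilon\Gamma.$$

Suppose that $\|\hat x-x^*\|\le\varepsilon\|x^*\|$. Then $\|\hat x\|\le2\Gamma$. Since $a$ lies in the range of $F_k$, (3.9) gives $|a^\top\hat x|\le4n^{-9/20}\Gamma\le\varepsilon\Gamma/M$. Therefore

$$\|\hat x-x^*\|\ge(2-C/M)\varepsilon\Gamma>\varepsilon\|x^*\|,$$

a contradiction. □

**Theorem 3.7.** *There is an absolute constant $c>0$ such that $N(n,n,1/4)\ge n^c$ for all sufficiently large $n$.*

*Proof.* Apply Theorem 3.6 with $L=1$, $\varepsilon=1/4$ and $\kappa=n^{1/C}/4$. These instances are also admissible for the condition bound $n$. Since $\ln(1/\omega)\le2/(\sqrt\kappa-1)$, condition (3.8) holds for all $N\le\sqrt\kappa/6-3$. □

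## 4. Application to Compressive Sensing

The decoding model considered in [15] is basis pursuit denoising,

$$\min_{x\in\mathcal R^n}\ \tfrac12\|Ax-y\|^2+\rho\|x\|_1,\qquad\rho>0.\tag{4.1}$$

There it is lifted to the orthant by writing $x=\mu-\nu$. The linear systems of the lifted model have the form

$$(B^\top QB+S)u=r,\qquad Q=A^\top A,\qquad B=(I,-I).$$

For every symmetric positive definite $S$, such a system costs one solve. Indeed, $x=Bu$ satisfies $(Q+S')x=S'BS^{-1}r$ with $S'=(BS^{-1}B^\top)^{-1}$, and then $u=S^{-1}(r-B^\top Qx)$. The next theorem therefore covers both formulations.

**Theorem 4.1.** *Let $\kappa,\varepsilon,L,n$ be as in Theorem 3.6, and let $\rho>0$. There is a random instance of (4.1), with $A\in\mathcal R^{n\times n}$ and $A^\top A$ of condition number $\kappa$, that has the following property. Suppose that a randomized algorithm knows $y$ and $\rho$ and makes $N$ operations, each a product with $A$ or $A^\top$ or a solve for $Q=A^\top A$. If (3.8) holds with $N+1$ in place of $N$, then the relative distance from its output to the minimizer exceeds $\varepsilon$ with probability at least $1-\varepsilon/\kappa$.*

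*Proof.* Scaling $y$ and $\rho$ together scales the minimizer, so we may take $\rho=\sqrt\kappa$. With $Q$ and $b$ from Theorem 3.6, put

$$A=Q^{1/2},\qquad y=A^{-1}(b+\rho e).$$

Up to a constant, the objective of (4.1) equals

$$\tfrac12x^\top Qx-b^\top x+2\rho\|x_-\|_1.$$

The identity $x^{*\top}Qx^*=b^\top x^*$ gives $\|Qx^*\|\le\sqrt\kappa$. Hence $0\le Qx^*-b\le2\rho e$. With complementarity, this shows that $x^*$ is the unique minimizer of (4.1).

Since $Q$ has two known eigenvalues, $A$ and $A^{-1}$ are known linear combinations of $I$ and $Q$. Thus $y$, and each product with $A=A^\top$, can be obtained from one solve. Theorem 3.6 now applies. □

For comparison, the inverse-free method FISTA [3] satisfies $\|x^k-x^*\|\le2\sqrt\kappa\,\|x^0-x^*\|/(k+1)$ on these problems, by its objective bound and strong convexity. Started at zero and restarted every $\lceil4\sqrt\kappa\rceil$ steps, it reaches relative error $\varepsilon$ with $O(\sqrt\kappa\ln(1/\varepsilon))$ products. For large $\kappa$, and in the dimensions of Theorem 4.1, exact linear solves therefore reduce the worst-case number of oracle calls by at most a constant factor.

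## 5. Conclusions

For strongly convex quadratic programming over the orthant, the Peaceman-Rachford factor is the best dimension-free convergence factor per linear solve. This holds for randomized algorithms, exact answers and arbitrary monotone shift matrices. The hard instances have polynomial dimension, so polynomially many solves are necessary for constant accuracy in the worst case.

These are oracle results that count one right-hand side at a time. They do not restrict algorithms that read the entries of $Q$, and they do not describe typical sensing matrices. We have not optimized the exponent in Theorem 3.7, and the gap between it and the interior-point exponent $1/2$ remains.
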